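# Computational Limits of Optimal Static Feedback for Mixed Traffic Flow with Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** One connected and automated vehicle (CAV) can stabilize a linearized ring road of heterogeneous human-driven vehicles. Wang, Zheng, Xu, Wang and Li design its static feedback through a convex relaxation of a structured $\mathcal H_2$ problem. This paper asks what any efficient method can guarantee for that problem. On an instance of $L$ bits, a feedback that ignores all other vehicles is within a factor $2^{O(L)}$ of the optimum. We prove that attaining the factor $2^{L^{1-\epsilon}}$ is NP-hard for every $\epsilon\in(0,1)$. This holds when the CAV hears equally many vehicles ahead and behind, and also when it hears all but $n^\epsilon$ of the $n$ vehicles. These instances contain nearly undamped drivers. For drivers confined to any neighborhood of any underdamped driver, we prove that it is NP-hard to decide whether a given decay rate can be exceeded. Both reductions use high-precision parameters. Finally, with $m$ vehicles heard in each direction, both problems are decidable in time $L^{O(m)}$. Under the Exponential Time Hypothesis, this exponent has the optimal order for large even $m$.

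## I. Introduction

A single connected and automated vehicle (CAV) can remove stop-and-go waves among human-driven vehicles (HDVs) on a ring road. This was observed experimentally in [2] and analyzed for identical drivers in [3], [4]. Wang *et al.* [1] extended the analysis to heterogeneous drivers and posed the design of the CAV's static gain as an $\mathcal H_2$ problem with communication constraints. With full information, the problem is convex. With limited information, they compute a suboptimal gain through sparsity invariance [5], citing the general difficulty of structured control. Later studies compare information from vehicles ahead and behind [6], [7].

It is not evident that the general difficulty applies to traffic. Blondel and Tsitsiklis [8] proved that output feedback stabilization with bounded gains is NP-hard. The bounds were recently removed by Löfberg [9], Ahmadi *et al.* [10], Barkai and Shames [11], and Liu [12]. These results, which include the single-input case and strong NP-hardness, are the closest to ours. Their reductions, however, are free to design the plant. On a ring road, the HDVs form a cascade of stable second-order systems with real, stable zeros, and the measurements are the states of consecutive vehicles. Stabilization itself is trivial, since the CAV only needs to regulate its own velocity. One could therefore hope for an efficient algorithm specific to traffic.

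We show that, unless P = NP, no such algorithm has a useful guarantee over the model class of [1]. Our contributions are as follows.

1. It is NP-hard to decide whether a structured static gain can exceed a given decay rate. Arbitrarily small heterogeneity around any underdamped driver suffices. In particular, the result holds inside the parameter ranges simulated in [1].
2. For an instance of $L$ bits, it is NP-hard to approximate the optimal $\mathcal H_2$ cost within $2^{L^{1-\epsilon}}$, whereas a gain that uses no communication attains $2^{O(L)}$. The hard instances satisfy the assumptions of [1], but contain nearly undamped drivers. Both hardness results persist when only $n^\epsilon$ vehicles are unheard.
3. With range $m$ in each direction, both problems are decidable in time $L^{O(m)}$. Under the Exponential Time Hypothesis (ETH), the exponent must grow linearly over even $m$, even for the approximation problem.

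As in [9], we place different constraints at different frequencies and exclude large gains. Here we must do so without unstable poles or complex zeros. We use the drivers to impose phase constraints on a stable polynomial formed from the CAV's gains, and we prove that satisfying such constraints is NP-hard.

Section II gives the model and the problems. Section III treats the decay rate, and Section IV treats optimal synthesis. Section V concludes, and the Appendix proves the result on phase constraints.

## II. System Modeling and Problem Statement

### A. Modeling the Mixed Traffic System

We use the linearized model of [1]. Vehicle 1 is the CAV, and vehicle $i$ follows vehicle $i-1$, with indices taken modulo $n$. The spacing and velocity errors obey

$$
\begin{aligned}
\dot{\tilde s}_i&=\tilde v_{i-1}-\tilde v_i,\qquad \dot{\tilde v}_1=u+w_1,\\
\dot{\tilde v}_i&=\alpha_{i1}\tilde s_i-\alpha_{i2}\tilde v_i+\alpha_{i3}\tilde v_{i-1}+w_i\qquad(i\ge2).
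\end{aligned}
\tag{1}
$$

A driver is *admissible* if $\alpha_{i1}>0$ and $\alpha_{i2}>\alpha_{i3}>0$, as assumed in [1]. Its transfer function is $G_i=N_i/D_i$, where

$$N_i=\alpha_{i3}s+\alpha_{i1},\qquad D_i=s^2+\alpha_{i2}s+\alpha_{i1}.$$

It is *underdamped* if $\alpha_{i2}^2<4\alpha_{i1}$. Admissible underdamped drivers satisfy the stabilizability condition of [1, Theorem 2], because

$$\alpha_{j1}^2-\alpha_{i2}\alpha_{j1}\alpha_{j3}+\alpha_{i1}\alpha_{j3}^2=\alpha_{j3}^2D_i(-\alpha_{j1}/\alpha_{j3})>0.$$

The sum $\sum_i\tilde s_i$ is conserved, and it is zero for the equilibrium chosen in [1]. Eliminating $\tilde s_1$ gives

$$\dot x=Ax+Bu+Hw,\qquad x\in\mathbb R^{2n-1}.$$

The columns of $H$ are the velocity coordinate vectors, and $B$ is the first of them.

### B. Problem Statement

The CAV hears itself, the $m$ vehicles directly behind it, and the $q$ vehicles directly ahead. The remaining $h=n-1-m-q$ vehicles are *hidden*. Let $\mathcal K$ consist of the gains $K$ for which $u=-Kx$ is a linear combination of the $\tilde s_i,\tilde v_i$ of heard vehicles. No bound is placed on the gains.

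**Problem 1 (Decay rate).** Given $\sigma$, decide whether some $K\in\mathcal K$ places all eigenvalues of $A-BK$ in $\operatorname{Re}s<-\sigma$. We then say that $K$ *exceeds the rate* $\sigma$.

Fix positive rational weights $\gamma_s,\gamma_v,\gamma_u$, and define $Q$ by $x^TQx=\sum_{i=1}^n(\gamma_s^2\tilde s_i^2+\gamma_v^2\tilde v_i^2)$. If $A-BK$ is Hurwitz, the squared $\mathcal H_2$ norm used in [1] is

$$J(K)=\operatorname{Tr}(Q\Sigma)+\gamma_u^2K\Sigma K^T,$$

where

$$(A-BK)\Sigma+\Sigma(A-BK)^T+HH^T=0. \tag{2}$$

Otherwise $J(K)=\infty$.

**Problem 2 (Optimal synthesis).** Approximate $J^*=\inf_{K\in\mathcal K}J(K)$.

All data are rational, and $L$ denotes the total bit length of the input.

## III. Complexity of Attaining a Decay Rate

### A. Characteristic Polynomial and Phase Constraints

In this section, polynomials are written in $\lambda=s+\sigma$. The subscripts $\mathrm b,\mathrm h,\mathrm a$ denote products over the HDVs behind, hidden, and ahead. Put

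$$D=D_{\mathrm h}D_{\mathrm a},\qquad N=N_{\mathrm b}N_{\mathrm h}.$$

**Lemma 1 (Parametrization).** Suppose that $h\ge1$ and that every $D_i$ has nonreal zeros. There is an affine bijection between $\mathcal K$ and the pairs of real polynomials $(X,Y)$ such that $X$ is monic of degree $2m+2$, $\deg Y\le2q$, and

$$\chi=XD+YN$$

vanishes at $\lambda=\sigma$. A gain exceeds the rate $\sigma$ if and only if $\psi=\chi/(\lambda-\sigma)$ is Hurwitz.

*Proof.* Introduce position errors $p_i$, so that $\tilde s_i=p_{i-1}-p_i$ and, without disturbances, $p_i=G_ip_{i-1}$. The input is an arbitrary combination of the heard velocities, the heard positions and $p_{n-q}$, subject to the position coefficients summing to zero.

Consider any chain of $d$ drivers, numbered $1,\dots,d$. The $2d$ functions $G_1\cdots G_j$ and $sG_1\cdots G_j$ are linearly independent. Indeed, clear denominators in a relation $\sum_jl_j(s)G_1\cdots G_j=0$ with $\deg l_j\le1$. Then $D_d$ divides $l_dN_1\cdots N_d$, so $l_d=0$, and induction applies. These functions therefore form a basis of the strictly proper functions with denominator $D_1\cdots D_d$.

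Applying this to both heard chains gives

$$s^2p_1-u=\frac X{D_{\mathrm b}}p_1+\frac Y{D_{\mathrm a}}p_{n-q},$$

with arbitrary $X,Y$ of the stated degrees. Since $G_i=1$ at $s=0$, the zero-sum condition is $\chi(\sigma)=0$. Eliminating the HDVs shows that $\chi$ is the characteristic polynomial in position coordinates. Passing to spacings removes the translation mode $s=0$. ∎

**Lemma 2 (Hermite–Biehler and Foster [13]).** Let $W$ be real of degree $2m+1$, and write $W(\mathrm i\omega)=U(\omega^2)+\mathrm i\omega V(\omega^2)$. Then $W$ is Hurwitz if and only if

$$\frac{V(y)}{U(y)}=c+\sum_{j=1}^m\frac{r_j}{e_j-y} \tag{3}$$

with $c>0$, $r_j>0$ and distinct $e_j>0$. In that case $U$, $V$ and $U+V$ have only real zeros.

The next lemma uses the estimate behind Szász's inequality [14].

**Lemma 3 (Two small coefficients).** Let $p=\sum_{j=0}^dc_jz^j$ have all its zeros in a closed half-plane whose boundary contains $0$. Let $0\le k<d$ and $t=\max(|c_k|,|c_{k+1}|)$. Then $|c_j|\le3^dd!\,t$ holds either for all $j<k$ or for all $j>k+1$.

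*Proof.* Rotate the half-plane to $\operatorname{Re}z\le0$, and put $a_j=j!\,c_j$. If the first alternative fails, take the largest $j<k$ with $|a_j|>d!\,t$. Put $\vartheta=d!\,t/|a_j|<1$.

By the Gauss–Lucas theorem, $p^{(j)}=a_j\prod_l(1+z_lz)$ with $\operatorname{Re}z_l\ge0$. The elementary symmetric functions $E_v$ of the $z_l$ satisfy $|E_1|\le\vartheta$ and $|E_2|\le\vartheta/2$. Hence

$$\sum_l|z_l|^2=2\sum_l(\operatorname{Re}z_l)^2-\operatorname{Re}\sum_lz_l^2\le2|E_1|^2+|E_1^2-2E_2|\le4\vartheta.$$

For $v\ge2$, this gives $|c_{j+v}|\le|a_jE_v|\le|a_j|\binom dv2^v\vartheta\le3^dd!\,t$. ∎

Let $\|P\|$ be the sum of the moduli of the coefficients of $P$. Factoring into linear terms gives the standard bounds

$$\prod_j\|P_j\|\le2^{\sum_j\deg P_j}\Big\|\prod_jP_j\Big\|,\qquad |P(z)|\ge\|P\|\Big(\frac t{2+|z|}\Big)^{\deg P}. \tag{4}$$

The second holds when all zeros of $P$ are at distance at least $t\in(0,1]$ from $z$.

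We reduce from the *list-sum problem*. Its input consists of nonempty integer sets $S_1,\dots,S_k$ of total bit length $\ell$. It is *solvable* if $\sum_ga_g=0$ for some choice of $a_g\in S_g$. This problem contains Subset Sum and is therefore NP-hard.

*Precision convention.* In the reductions, $O(\cdot)$ hides a factor at most $2^{\mathrm{poly}(\ell+q)}$, or $2^{\mathrm{poly}(\ell)}$ in the Appendix. A fixed number of small parameters are chosen in succession. In the estimates used to choose a parameter, hidden factors depend only on earlier choices. A "sufficiently small" parameter can thus always be taken to have polynomial bit length.

**Lemma 4 (Phase constraints).** Fix a nondegenerate compact interval $I\subset(0,\infty)$ with rational endpoints, and put $m=2k$. From a list-sum instance, one can compute in polynomial time:

- distinct positive rationals $\omega_0,\dots,\omega_M$ whose squares lie in the interior of $I$;
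- nonzero $\zeta_0,\dots,\zeta_M\in\mathbb Q+\mathrm i\mathbb Q$, and a rational $\Delta>0$.

These data have the following properties.

1. If the instance is solvable, some monic Hurwitz $W$ of degree $2m+1$, with rational coefficients of polynomial length, satisfies $\operatorname{Re}[\zeta_lW(\mathrm i\omega_l)]\ge\Delta\|W\|$ for all $l$.
2. Otherwise, every real Hurwitz $W$ of degree $2m+1$ satisfies $\operatorname{Re}[\zeta_lW(\mathrm i\omega_l)]\le-\Delta\|W\|$ for some $l\ge1$.

The proof is given in the Appendix.

### B. Realizing the Constraints by Human Drivers

Fix rationals $\sigma,\beta\ge0$ and $d_*>0$. Let $\langle d,\omega\rangle$ denote the driver with

$$(\alpha_1,\alpha_2,\alpha_3)=\big((\sigma+d)^2+\omega^2,\ 2(\sigma+d),\ \beta\big).$$

Its denominator is $(\lambda+d)^2+\omega^2$. The following proposition does not require admissibility.

**Proposition 1.** Given a list-sum instance and $q\ge0$, one can construct in time polynomial in $\ell+q$ a ring with ranges $m=2k$ and $q$ that has the following properties.

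1. Every driver is of the form $\langle d,\omega\rangle$ with $0\le d\le d_*$ and $\omega^2\in I$. The number $h$ is polynomially bounded in $\ell$ and independent of $q$.
2. If the instance is solvable, a rational $K\in\mathcal K$ of polynomial length exceeds the rate $\sigma$.
3. Otherwise, no $K\in\mathcal K$ exceeds the rate $\sigma$.

*Proof.* **Construction.** Take the data of Lemma 4, and put $\nu=\omega_0$ and $\Pi=\lambda^2+\nu^2$. Every heard HDV is $\langle0,\nu\rangle$. The hidden block contains, in any order:

- one driver $\langle0,\omega_l\rangle$ for each $l=0,\dots,M$;
- four drivers $\langle\tau_0,\omega_l+\tau_0t_l\rangle$ for each $l$, where $t_l\in[-1,1]$;
- one driver $\langle\tau,\nu\rangle$;
- $r$ drivers $\langle\tau^{4n},\nu\rangle$.

Here $0<\tau\le\tau_0$ and $r=m+h_0+7$, where $h_0=5(M+1)+1$ counts the first three groups. The first group tests phases, and the second adjusts them. The last two will force $Y$ to be nearly a small multiple of $\Pi^q$. Note that $D=\Pi^qD_{\mathrm h}$ is divisible by $\Pi^{q+1}$.

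Let $R_l$ be the residue of $N/((\lambda-\sigma)D_{\mathrm h})$ at its simple pole $\mathrm i\omega_l$. At this point, each of the four associated denominators in the second group equals $2\omega_l\tau_0(t_l+\mathrm i+O(\tau_0))$. For $l=0$, each denominator in the last two groups has argument $\pi/2+O(\tau_0)$. Every other factor of $R_l$ has a nonzero limit as $\tau_0\to0$, independent of the $t_j$. Thus

$$\arg R_l=\vartheta_l-4\arg(t_l+\mathrm i)+O(\tau_0),$$

where $\vartheta_l$ is the argument of a computable element of $\mathbb Q+\mathrm i\mathbb Q$.

The function $4\arg(t+\mathrm i)$ covers $[\pi,3\pi]$ on $[-1,1]$. By bisection, choose rational $t_l$ so that $\arg R_l=-\arg\zeta_l+O(\tau_0)$ modulo $2\pi$. Put $\zeta_l'=|\zeta_l|\overline{R_l}/|R_l|$. For sufficiently small $\tau_0$,

$$|(\zeta_l'-\zeta_l)W(\mathrm i\omega_l)|\le\tfrac12\Delta\|W\|\qquad(\deg W\le2m+1). \tag{5}$$

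Fix $\tau_0$, and then choose $\tau$ sufficiently small for the estimates below. Property 1 holds.

**Solvable instances.** Take $W$ from Lemma 4, and set

$$Y=\kappa(\lambda^2+\mu\lambda+\nu^2)^q,\qquad X=(\lambda-\sigma)W-\frac{Y(\sigma)N(\sigma)}{D(\sigma)}.$$

By Lemma 1, this pair defines a gain.

First let $\mu=0$. Then $\psi=\Pi^q\psi_1$, where $\psi_1=(XD_{\mathrm h}+\kappa N)/(\lambda-\sigma)$. At $\kappa=0$, the zeros of $\psi_1=WD_{\mathrm h}$ lie in the open left half-plane, except for the simple zeros $\pm\mathrm i\omega_l$. The zero at $\mathrm i\omega_l$ moves with derivative

$$\frac{d\lambda}{d\kappa}=-\frac{R_l}{W(\mathrm i\omega_l)}.$$

This has negative real part by Lemma 4 and (5). Hence $\psi_1$ is Hurwitz for all small $\kappa>0$.

Fix such a $\kappa$ and let $\mu\downarrow0$. Since $\Pi^{q+1}$ divides $D$,

$$\mu^{-q}\chi(\mathrm i\nu+\mu z)\longrightarrow\kappa N(\mathrm i\nu)(\mathrm i\nu)^q(2z+1)^q$$

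locally uniformly in $z$. The $q$ zeros near $\mathrm i\nu$ therefore equal $\mathrm i\nu-\mu/2+o(\mu)$. So $\psi$ is Hurwitz for all small $\mu>0$.

At each of these two stages, the Hurwitz determinants are polynomials in the parameter, of polynomial degree and bit length. By Cauchy's root bound, their signs are constant on an interval $(0,2^{-\mathrm{poly}}]$. Thus $\kappa$ and $\mu$ can be chosen with polynomial length. Solving the linear equations of Lemma 1 for $K$ proves property 2.

**Unsolvable instances.** Suppose that some pair $(X,Y)$ makes $\psi$ Hurwitz. Then $Y\ne0$, since otherwise $\psi(\mathrm i\nu)=0$.

*Step 1: $Y$ is small.* Write

$$(\lambda+\sigma)\chi=(\lambda^2-\sigma^2)\psi=F_0(\Pi)+\lambda F_1(\Pi).$$

By Lemma 2, the polynomials $F_0$, $F_1$ and $F_0+F_1$ have only real zeros. Let $D_0$ be the product of the denominators in the first three hidden groups. Then

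$$(\lambda+\sigma)\chi=\Pi^{q+r}(\lambda+\sigma)XD_0+(\lambda+\sigma)YN+O(\tau^{4n})\|X\|.$$

The first term contributes only to coefficients of $F_0,F_1$ of order at least $q+r$. The second has degree at most $1+2q+m+h=2(q+r-3)$ in $\lambda$, so it contributes only to orders at most $q+r-3$. The coefficients of the two intervening orders are therefore $O(\tau^{4n})\|X\|$.

Apply Lemma 3 to $F_0$, $F_1$ and $F_0+F_1$. Two of them satisfy the same alternative, which then holds for both $F_0$ and $F_1$ up to a factor of two. The alternative for high orders would give $\|(\lambda+\sigma)XD_0\|=O(\tau^{4n})\|X\|$, contradicting (4). The alternative for low orders gives

$$\|Y\|=O(\tau^{4n})\|X\|.$$

Write $X=(\lambda-\sigma)W+X(\sigma)$, where $W$ is monic of degree $2m+1$. Since $\chi(\sigma)=0$, we have $X(\sigma)=O(\|Y\|)$. Consequently,

$$\|Y\|=O(\tau^{4n})\|W\|,\qquad\|\psi-WD\|=O(\tau^{4n})\|W\|. \tag{6}$$

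*Step 2: $W$ is nearly Hurwitz.* Use the chordal metric

$$\operatorname{dist}(\xi,\xi')=\frac{|\xi-\xi'|}{\sqrt{(1+|\xi|^2)(1+|\xi'|^2)}}.$$

Let $\xi$ be a zero of $WD$, and let $\xi_1,\dots,\xi_{2n-1}$ be the zeros of $\psi$. Evaluating $\psi$ at $\xi$ and using (4) and (6) gives

$$\prod_j\operatorname{dist}(\xi,\xi_j)\le2^n\frac{\|\psi-WD\|}{\|\psi\|}=O(\tau^{4n}).$$

Hence

$$\min_j\operatorname{dist}(\xi,\xi_j)=O(\tau^2). \tag{7}$$

If $\operatorname{Re}\xi>0$, each $\xi_j$ is closer to $-\bar\xi$ than to $\xi$. The triangle inequality then gives $\operatorname{Re}\xi/(1+|\xi|^2)=O(\tau^2)$.

Reflect all such zeros of $W$ in the imaginary axis. For a real zero, replace $\lambda-\xi$ by $\lambda+\xi$ if $\xi\le1$, and by $-\lambda-\xi$ otherwise. Each real linear or quadratic factor changes by a relative amount $O(\tau^2)$. After an arbitrarily small further shift to the left, (4) yields a real Hurwitz $\widehat W$ of degree $2m+1$ with

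$$\|\widehat W-W\|=O(\tau^2)\|W\|. \tag{8}$$

*Step 3: $Y$ is nearly a multiple of $\Pi^q$.* We claim that

$$Y=\kappa\big(\Pi^q+O(\tau)\big),\qquad0<|\kappa|=O(\tau^{4n})\|W\|. \tag{9}$$

For $q=0$, this follows from (6). Let $q\ge1$. Since $D(\mathrm i\nu-\tau)=0$, (7) gives a factorization

$$\psi(\mathrm i\nu+z)=\sum_jc_jz^j=(z+\hat\tau)\varphi(z),\qquad\hat\tau=\tau+O(\tau^2).$$

The zeros of $\varphi=\sum_j\varphi_jz^j$ lie in $\operatorname{Re}z<0$, and $c_j=\hat\tau\varphi_j+\varphi_{j-1}$.

Because $\Pi^{q+1}$ divides $D$, the numbers $c_0,\dots,c_q$ are the Taylor coefficients of $YN/(\lambda-\sigma)$ at $\mathrm i\nu$. In particular, $c_q=O(\|Y\|)$. The Gauss–Lucas theorem, applied to $\varphi^{(q-1)}$, gives $\operatorname{Re}(\varphi_{q-1}/\varphi_q)>0$. Thus $|c_q|\ge|\varphi_q|\operatorname{Re}\hat\tau$, and

$$\varphi_q=O(\tau^{-1})\|Y\|,\qquad\varphi_{q-1}=O(\|Y\|).$$

Apply Lemma 3 to $\varphi(\tau^2z)$ at the orders $q-1$ and $q$. It gives

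$$\varphi_j=O(\tau^{2(q-1-j)})\|Y\|,$$

either for all $j>q$ or for all $j<q-1$.

In the first case, (6) and $\deg\varphi=2n-2$ give $c_j=O(\tau^4)\|W\|$ for all $j>q$. The Taylor coefficients of $WD$ of order at most $q$ vanish. So (6) would imply $\|WD\|=O(\tau^4)\|W\|$, contradicting (4).

The second case therefore holds, and $c_j=O(\tau)\|Y\|$ for all $j<q$. Divide by $N/(\lambda-\sigma)$, whose zeros and poles are real. The first $q$ Taylor coefficients of $Y$ at $\mathrm i\nu$, and by conjugation at $-\mathrm i\nu$, are then $O(\tau)\|Y\|$. By Hermite interpolation, the remainder of $Y$ modulo $\Pi^q$ has norm $O(\tau)\|Y\|$. Since $\deg Y\le2q$, this proves (9).

*Step 4: the phase constraints hold.* Let $l\ge1$. Since $\psi$ is Hurwitz, $\operatorname{Re}(\psi'/\psi)>0$ at $\mathrm i\omega_l$. At this point $D=0$, so (9) gives

$$\frac{\psi'}\psi=\frac{XD'}{YN}+\frac{Y'}Y+\frac{N'}N-\frac1{\lambda-\sigma}=\frac{W(\mathrm i\omega_l)}{\kappa R_l}\big(1+O(\tau)\big)+O(1).$$

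Both $R_l$ and $1/R_l$ are $O(1)$ for $l\ge1$. Multiplying by $|\kappa\zeta_lR_l|$ yields

$$\operatorname{Re}[\zeta_l'\operatorname{sgn}(\kappa)W(\mathrm i\omega_l)]\ge-O(\tau)\|W\|.$$

By (5) and (8),

$$\operatorname{Re}[\zeta_l\operatorname{sgn}(\kappa)\widehat W(\mathrm i\omega_l)]>-\Delta\|\widehat W\|\qquad\text{for all }l\ge1.$$

This contradicts Lemma 4 and proves property 3. ∎

**Theorem 1 (Decay rate).** Let $\mathcal U$ be an open set of admissible parameter triples that contains an underdamped driver, and let $\epsilon\in(0,1)$. There is a rational $\sigma>0$ for which Problem 1 is NP-hard on rings whose drivers are all underdamped and in $\mathcal U$. This holds under either one of the restrictions

$$\text{(a) }q=m,\qquad\text{(b) }h\le n^\epsilon.$$

*Proof.* By openness, we can choose rational $\sigma,\beta,d_*>0$ and $I$ so that $\langle d,\omega\rangle\in\mathcal U$ whenever $0\le d\le d_*$ and $\omega^2\in I$. Apply Proposition 1 with $q=m$ for (a), and with $q=h^{\lceil1/\epsilon\rceil}$ for (b). ∎

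**Remark 1.** At 15 m/s, the nominal driver simulated in [1] has parameters $(0.3\pi,1.5,0.9)$ and is underdamped. The simulated ranges contain a neighborhood of this triple, so Theorem 1 applies with $\sigma=0.75$. On the constructed rings, $u=-\sigma\tilde v_1$ attains the rate $\sigma$ exactly. With full information, every rate is attainable by the controllability analysis of [1]. The hard question is whether limited communication permits any improvement on $\sigma$.

## IV. Limits of Optimal Controller Synthesis

### A. Approximation of the Optimal Cost

**Theorem 2 (Approximation).** Fix the weights and $\epsilon\in(0,1)$. The following statements hold for admissible rings.

1. The feedback $u=-\tilde v_1$ has cost at most $2^{CL}J^*$, where $C$ depends only on the weights.
2. Given a ring and a rational $J_0>0$, it is NP-hard to distinguish $J^*\le J_0$ from $J^*>2^{L^{1-\epsilon}}J_0$. This holds for underdamped drivers, under either restriction (a) or (b).

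*Proof of statement 1.* The diagonal entry of (2) for $\tilde v_1$ reads $2K\Sigma B=1$. By the Cauchy–Schwarz inequality, $(K\Sigma K^T)(B^T\Sigma B)\ge1/4$. Hence $J^*\ge\gamma_u\gamma_v$.

Under $u=-\tilde v_1$, we have $\tilde v_1=w_1/(s+1)$ and, for $i\ge2$,

$$\tilde v_i=G_i\tilde v_{i-1}+\frac s{D_i}w_i,\qquad\tilde s_i=\frac{s+\alpha_{i2}-\alpha_{i3}}{D_i}\tilde v_{i-1}-\frac1{D_i}w_i.$$

If driver $i$ takes $L_i$ bits, these four transfer functions have $\mathcal H_2$ and $\mathcal H_\infty$ norms at most $2^{C'L_i}$, for an absolute constant $C'$. Each path from a disturbance uses at most one factor per vehicle. Summing over paths and using $\tilde s_1=-\sum_{i\ge2}\tilde s_i$ proves the statement.

*Proof of statement 2.* Apply Proposition 1 with $\sigma=\beta=0$, $I=[1,2]$ and $d_*=1$, choosing $q$ as in Theorem 1. Replace each driver $(\alpha_1,\alpha_2,0)$ by

$$(\alpha_1,\ \alpha_2+2\eta,\ \eta).$$

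For small $\eta>0$, all drivers are admissible and underdamped. Denote the state matrix by $A_\eta=A_0+O(\eta)$. Hidden factors below are independent of $\eta$.

Suppose the list-sum instance is solvable, and take $K$ from Proposition 1. By Cramer's rule, the solution $P\succ0$ of

$$(A_0-BK)P+P(A_0-BK)^T=-I$$

has norm $O(1)$. For sufficiently small $\eta$, the same expression with $A_\eta$ is at most $-I/2$. Thus $A_\eta-BK$ is Hurwitz and $\Sigma\preceq2P$. This gives $J^*\le J_0$ for a computable $J_0=2^{\mathrm{poly}(\ell+q)}$ independent of $\eta$.

Now suppose the instance is unsolvable. Take any $K\in\mathcal K$ of finite cost, and put $\bar J=1+J(K)$. Both $\|\Sigma\|$ and $a=K\Sigma K^T$ are $O(\bar J)$.

We first bound the gain. For every real vector $y$,

$$2(y^TB)(K\Sigma y)\le\tfrac12\|H^Ty\|^2+2a\,y^T\Sigma y.$$

Equation (2) therefore implies

$$(A_\eta-aI)\Sigma+\Sigma(A_\eta-aI)^T+\tfrac12HH^T\preceq0.$$

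Integration gives, for every $T_0>0$,

$$\Sigma\succeq\tfrac12\int_0^{T_0}e^{-2at}e^{A_\eta t}HH^Te^{A_\eta^Tt}\,dt.$$

The spacing equations in (1) show that $[H,\ A_\eta H]$ has a right inverse of norm $O(1)$. For a unit vector $y$, the function

$$H^Te^{A_\eta^Tt}y=H^Ty+t(A_\eta H)^Ty+O(t^2)$$

thus has $L^2(0,T_0)$ norm at least $T_0^{3/2}/O(1)$ when $T_0$ is sufficiently small. Take $T_0=1/(C_1\bar J)$ with $C_1=O(1)$ sufficiently large. Then $\Sigma\succeq I/O(\bar J^3)$, and hence

$$\|K\|=O(\bar J^2). \tag{10}$$

By Proposition 1, $A_0-BK$ is not Hurwitz. For some $\eta'\in[0,\eta]$, the matrix $A_{\eta'}-BK$ therefore has an eigenvalue $\mathrm i\omega$. A corresponding unit left eigenvector satisfies

$$y^*(A_\eta-BK)=\mathrm i\omega y^*+O(\eta),\qquad|\omega|=O(\bar J^2).$$

Substitution in (2) gives $\|y^*H\|^2=O(\eta\bar J)$. Since $B$ is a column of $H$, (10) gives

$$y^*A_\eta H=\mathrm i\omega y^*H+(y^*B)KH+O(\eta)=O(\eta^{1/2}\bar J^{5/2}).$$

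Applying the right inverse of $[H,\ A_\eta H]$ yields $1=O(\eta^{1/2}\bar J^{5/2})$. As $K$ was arbitrary,

$$1+J^*\ge\eta^{-1/5}2^{-\mathrm{poly}(\ell+q)}.$$

Finally, set $\eta=2^{-b}$ with $b=(\ell+q)^c$, where $c$ is a large integer depending on $\epsilon$. Then $L$ is at most a constant times $nb$, while $\log_2(J^*/J_0)\ge b/6$. Since $n$ is polynomial in $\ell+q$ and independent of $c$, we have $b/6>L^{1-\epsilon}$ for large $c$. ∎

**Remark 2.** The cost of a rational gain can be evaluated exactly in polynomial time from (2). Unless P = NP, no polynomial-time method can therefore always return a gain within a factor $2^{L^{1-\epsilon}}$ of the optimum. This covers every polynomial-time refinement of the relaxation in [1]. It is consistent with the good performance reported there on particular instances.

### B. Dependence on the Communication Range

We use two known results. First, the feasibility of $t$ polynomial inequalities of degree at most $d$, in $v$ real variables and with $b$-bit integer coefficients, is decidable in time $\mathrm{poly}(b)(td)^{Cv}$ for an absolute constant $C$ [16]. The use of such procedures for output feedback goes back to [15]. Second, ETH implies that, for some $c_1,c_2>0$, no algorithm solves 3-SAT with $v$ variables and at most $c_1v$ clauses in time $2^{c_2v}\mathrm{poly}(v)$ [17].

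**Theorem 3 (Communication range).** Let $q=m\ge1$.

1. Problem 1 and the question whether $J^*<J_0$ are decidable in time $L^{Cm}$ for a constant $C$.
2. Assume ETH, and fix $\mathcal U$, the weights and $\epsilon$ as above. There is $c>0$ such that, for every sufficiently large fixed even $m$, neither the problem in Theorem 1 nor the gap problem in Theorem 2 is solvable in time bounded by a constant times $L^{cm}$.

*Proof.* There are at most $4m+2$ free gains. The Hurwitz determinants are polynomials in these gains. By Cramer's rule applied to (2), $J$ is a ratio of two such polynomials on the stabilizing set. All degrees and coefficient lengths are polynomial in $L$, and interpolation computes the coefficients in time $L^{C'm}$. After multiplying the cost inequality by the squared denominator, [16] proves statement 1.

For statement 2, we use the standard splitting argument for list sums; compare [18]. The textbook reduction turns a sparse 3-SAT formula with $v$ variables into Subset Sum with at most $c_3v$ items. Divide the items into $k=m/2$ nearly equal groups. List the subset sums of each group, and subtract the target from the first list. The resulting instance has length at most $2^{c_3v/k}\mathrm{poly}(v)$.

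Either of our reductions produces a ring of size, and in time, at most $2^{c_4v/k}\mathrm{poly}(v)$, with $c_4$ independent of $k$. The assumed algorithm would then solve the formula in time

$$\big(2^{c_4v/k}+2^{2cc_4v}\big)\mathrm{poly}(v).$$

This contradicts ETH when $c$ is small and $k$ is large. ∎

## V. Conclusion

We have shown that the ring-road structure does not make the structured control problem of [1] tractable. Over all admissible drivers, a trivial gain approximates the optimum within $2^{O(L)}$, and no efficient method attains $2^{L^{1-\epsilon}}$ unless P = NP. Hiding a vanishing fraction of the vehicles is enough to cause this. A fixed communication range restores polynomial time.

The results concern static feedback in the linearized model, and they do not establish strong NP-hardness. The decay-rate result covers ordinary driver parameters, whereas the $\mathcal H_2$ result uses nearly undamped drivers. The complexity of the $\mathcal H_2$ problem on a fixed compact set of admissible drivers remains open. So does the case of a CAV that looks only ahead.

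## Appendix: Proof of Lemma 4

Use an increasing rational affine coordinate $y$ for $\omega^2$, chosen so that $[-2,k+1]$ lies inside the interior of $I$. Write $W(\mathrm i\omega)=U(y)+\mathrm i\omega V(y)$ and $f=V/U$. For Hurwitz $W$, the expansion (3) still holds, with $2k$ distinct real poles and positive $c,r_j$. We will force these poles to form $k$ pairs, each of which selects an element of one list.

**Construction.** Let $\mathcal Y=\{-\frac32,-\frac12,\dots,k-\frac12\}$, a set of $k+2$ nodes. Define

$$\Omega(y)=\prod_{z\in\mathcal Y}(y-z),\qquad P_0(y)=\prod_{g=1}^k(y-g),$$

$$b_g=\frac{\Omega(g)}{P_0'(g)},\qquad f_0(y)=1+\sum_g\frac{b_g}{g-y}.$$

Both $\Omega(g)$ and $P_0'(g)$ have sign $(-1)^{k-g}$, so $b_g>0$. Put $\theta=1/(4k)$ and $\Gamma=1+\max_g\max_{a\in S_g}|a|$. Let $\delta$ be sufficiently small.

A *test* at $y$ with bounds $f^-<f^+$ is the pair of linear inequalities

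$$V(y)-f^-U(y)>0,\qquad f^+U(y)-V(y)>0. \tag{11}$$

Equivalently, $U(y)>0$ and $f^-<f(y)<f^+$. We impose two kinds of tests.

*Node tests.* At each $y\in\mathcal Y$, the bounds are $f_0(y)\pm\delta^2$.

*Local tests.* For each $g$ and $a\in S_g$, we test at $y=g+\delta t$ with $t=a\pm\theta$. In terms of

$$\Phi_g(t)=\delta f(g+\delta t)/b_g,$$

the bounds are $\pm2/\theta$, with three exceptions:

- at $t=\min S_g-\theta$, the lower bound is $1/(4\Gamma)$;
- at $t=\max S_g+\theta$, the upper bound is $-1/(4\Gamma)$;
- at $t=a+\theta$, where $a<a'$ are consecutive in $S_g$, the upper bound is $1/(a'-a-3\theta/2)$.

Finally, replace each test by $m+1$ copies with the same bounds, at the points $y+j\delta^3$ for $j=0,\dots,m$.

**From a solution to a polynomial.** Suppose that $\sum_ga_g=0$. Put

$$P_a(y)=\prod_g(y-g-\delta a_g),\qquad f_a=f_0+\frac\Omega{P_0}-\frac\Omega{P_a}.$$

Then $f_a=f_0$ on $\mathcal Y$. The sum $f_0+\Omega/P_0$ is a polynomial, and $\deg(P_a-P_0)\le k-2$. It follows that

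$$f_a(y)=c_a+\sum_g\frac{b_g'}{g+\delta a_g-y},\qquad c_a=1+O(\delta),\quad b_g'=b_g+O(\delta).$$

Obtain $f$ by splitting each pole into two poles $g+\delta a_g\pm\delta^3$, each with half the weight. Put $U=\prod_j(e_j-y)$ and $V=fU$. By Lemma 2, the resulting $W$ is Hurwitz. Since $W(0)>0$, a positive scaling makes it monic.

At every test point, $U>0$. At the copies of a node $y$, we have $f=f_0(y)+O(\delta^3)$. At the local tests, $\Phi_g(t)=1/(a_g-t)+O(\delta)$. All tests therefore hold strictly. The numbers involved are rational of polynomial length. So, for sufficiently small $\Delta_0$, every left side in (11) is at least $\Delta_0\|W\|$.

**From a polynomial to a solution.** Let $W$ be real and Hurwitz of degree $2m+1$, with $\|W\|=1$. Suppose that every left side in (11) is at least $-\Delta_0$. We show that the instance is solvable.

*Step 1: removing the error.* In this step only, hidden factors may depend on $\delta$. At the $m+1$ copies of a test,

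$$|V|\le\max(|f^-|,|f^+|)\,|U|+\Delta_0.$$

Interpolation gives $\|V\|=O(\|U\|+\Delta_0)$, so $\|U\|\ge1/O(1)$.

Since $U$ has $m$ zeros, each test has a copy at distance at least $\delta^3/2$ from all of them. Select one such copy for each test. There $|U|\ge1/O(1)$ by (4), while $(f^+-f^-)U\ge-2\Delta_0$. For sufficiently small $\Delta_0$, every selected copy thus satisfies

$$U>0,\qquad f^--\delta^2\le f\le f^++\delta^2.$$

*Step 2: pairing the poles.* For each $g$, the function $f$ is positive at the first selected local point and negative at the last. Since $f$ increases between poles, it has a pole between these points. Since $U$ is positive at both, it has at least two.

There are only $2k$ poles. Each group therefore has exactly two, and there are no others. As $U$ is negative between the two poles of a group, no selected point separates them.

*Step 3: determining the weights.* For $\deg p\le k$, partial fractions give

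$$\sum_{y\in\mathcal Y}\frac{p(y)f(y)}{\Omega'(y)}=\sum_jr_j\frac{p(e_j)}{\Omega(e_j)}.$$

The corresponding identity holds for $f_0$. All poles are at distance at least $1/4$ from the nodes, so the node tests imply

$$\sum_jr_j\frac{p(e_j)}{\Omega(e_j)}=\sum_g\frac{p(g)}{P_0'(g)}+O(\delta^2)\Big(1+\sum_jr_j\Big)\|p\|. \tag{12}$$

Take $p=P_0/(y-g)$. The total weight in group $g$ is then $b_g+O(\delta)(1+\sum_jr_j)$. Summing over $g$ gives $\sum_jr_j=O(1)$, so that weight is $b_g+O(\delta)$. Any node test now gives $c=O(1)$ in (3).

*Step 4: selecting list elements.* Write the poles of group $g$ as $e_j=g+\delta t_j$. By Step 3,

$$\Phi_g(t)=\sum_{j\text{ in group }g}\frac{r_j/b_g}{t_j-t}+O(\delta)\qquad(|t|\le\Gamma).$$

Suppose that both poles lie between the selected copies of $a+\theta$ and $a'-\theta$, where $a<a'$ are consecutive in $S_g$. At the first of these points,

$$\Phi_g\ge\frac1{a'-a-2\theta}-O(\delta),$$

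which violates its upper bound. Hence, for some $a_g\in S_g$, both poles satisfy $|t_j-a_g|\le2\theta$.

*Step 5: checking the sum.* Apply (12) to $p=P_a$, formed from these $a_g$. Lagrange interpolation of $P_a-P_0$ gives

$$\sum_g\frac{P_a(g)}{P_0'(g)}=-\delta\sum_ga_g.$$

For a pole in group $g$,

$$\frac{P_a(e_j)}{\Omega(e_j)}=\delta(t_j-a_g)\big(b_g^{-1}+O(\delta)\big).$$

Therefore $|\sum_ga_g|\le2k\theta+O(\delta)<1$. The sum is an integer, so it is zero.

**Conversion to phase constraints.** Each left side in (11) has the form

$$uU+vV=\operatorname{Re}[(u-\mathrm iv/\omega)W(\mathrm i\omega)],\qquad v=\pm1.$$

Number these expressions $1,\dots,M$, and repeat the first with index $0$. Round the frequencies to distinct rationals, finely enough that each expression changes by at most $\Delta_0\|W\|/2$. Both statements of the lemma follow with $\Delta=\Delta_0/2$. ∎
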